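# A Counting Proof of the Stability Theorem for the Population Based Incremental Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** González, Lozano, and Larrañaga associated a discrete dynamical system with the population based incremental learning algorithm (PBIL). For an injective function on binary strings, with one of $\lambda\ge 2$ sampled individuals selected at each step, they showed that the local optima are stable fixed points and that the other strings are unstable fixed points. We prove this theorem by counting the sampled bits that differ from a given string. The proof needs no formula for the system, no derivatives, and no linearization theorem. It applies unchanged when $\mu<\lambda$ individuals are selected, and it shows that each strict local optimum attracts every probability vector at $\ell_1$ distance less than $\mu/\lambda^2$. The stability results concern the deterministic system, not the limit of the random algorithm.

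## 1. Introduction

Estimation of distribution algorithms [1] search for an optimum by repeatedly sampling a probability distribution and moving it toward the best individuals found. One of the simplest is the population based incremental learning algorithm (PBIL) of Baluja [2], whose distribution is a product of Bernoulli laws.

González, Lozano, and Larrañaga [3] studied the map that sends the current probability vector of PBIL to the expected next one. Their main result, Theorem 3 of [3], states that for an injective function the stable fixed points in the search space are exactly the local optima, and that the other points of the search space are unstable. Their proof writes the map as a sum over the whole search space and differentiates it term by term.

In this paper we replace that calculation with two observations. Near a local optimum, a single wrong bit in the sample never survives selection, so at least two are needed, and this is quadratically unlikely. At any other point of the search space, there is an edge of the cube on which only that point and a better neighbor can be sampled, so selection moves along the edge to the neighbor. The theorem in [3] assumes that one individual is selected. Our proof allows any number smaller than the sample size, and it gives an explicit part of each basin of attraction. Both questions were raised at the end of [3].

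Section 2 recalls the algorithm and section 3 discusses earlier work. Section 4 defines the dynamical system, and section 5 compares it with the algorithm. Section 6 contains the proof of the main theorem, which does not depend on section 5. Section 7 concludes. Theorems 1 to 3 are numbered to match their counterparts in [3].

## 2. The population based incremental learning algorithm

We minimize a function $f:\Omega\to\mathbb R$, where $\Omega=\{0,1\}^l$. Vectors are written in bold, and $\|\mathbf x\|=\sum_m|x_m|$. On $\Omega$ this norm gives the Hamming distance. Two points of $\Omega$ at distance 1 are called *neighbors*.

The parameters of PBIL are integers $1\le\mu\le\lambda$ and a learning rate $\alpha\in(0,1]$. Its state is a probability vector $\mathbf p\in[0,1]^l$. One step consists of the following operations.

1. Sample $\lambda$ individuals of $\Omega$. All $\lambda l$ bits are independent, and a bit in position $m$ equals 1 with probability $p_m$.
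2. Select the $\mu$ individuals $\mathbf Y_{1:\lambda},\dots,\mathbf Y_{\mu:\lambda}$ with the smallest values of $f$.
3. Replace $\mathbf p$ by

$$
\tau(\mathbf p)=(1-\alpha)\mathbf p+\frac{\alpha}{\mu}\sum_{k=1}^{\mu}\mathbf Y_{k:\lambda}. \tag{1}
$$

In [3] the function $f$ is assumed to be injective. We allow ties, which may be broken by any fixed rule, deterministic or random, that depends only on the sample.

## 3. Earlier analyses and the origin of the ideas

Höhfeld and Rudolph [4] studied PBIL on linear functions. The dependence of its limit on the initial vector and on $\alpha$ is examined in [5, 6].

The proof in [3] starts from the formula of [4] for the law of the best individual. It uses six identities for the sampling probabilities and their derivatives, splits the terms of the Jacobian matrix into three cases, and applies the eigenvalue criterion for stability [7]. The unstable case is only outlined there.

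The shortest earlier proof of this kind that we know is that of Rastegar and Hariri [8, Theorem 2, part 3] for the compact genetic algorithm. It corresponds to a continuous-time version of the case $\lambda=2$, $\mu=1$. It also differentiates an explicit sum over $\Omega$, using the identities of [3], and then linearizes.

Related results are due to Zhang [9] for the univariate marginal distribution algorithm with two-tournament selection, to Rastegar and Meybodi [10] for PBIL with an infinite population, and to Rastegar and Hariri [11] for PBIL with a small learning rate. We rely on the account in [6] for these three papers and have not examined their proofs.

The two ideas that we use are familiar in other fields. Neglecting samples with two rare events is a usual step in the study of sampling dynamics in games; see, for example, [12, section 4.3]. Testing a pure state against a single invading type is standard in evolutionary game theory [13]. Our contribution is to apply them to PBIL, where they yield the whole theorem through two elementary inequalities.

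## 4. The dynamical system associated with the algorithm

Following [3], define $\mathcal G:[0,1]^l\to[0,1]^l$ by

$$
\mathcal G(\mathbf p)=\mathsf E[\tau(\mathbf p)]=(1-\alpha)\mathbf p+\alpha\,\overline{\mathcal G}(\mathbf p),
\qquad
\overline{\mathcal G}(\mathbf p)=\frac1\mu\,\mathsf E\Big[\sum_{k=1}^{\mu}\mathbf Y_{k:\lambda}\Big]. \tag{2}
$$

The main theorem of [3] is stated for $\overline{\mathcal G}$ with $\mu=1$. Since $\overline{\mathcal G}$ is the case $\alpha=1$ of $\mathcal G$, we treat both maps at once.

A fixed point $\mathbf x$ is *stable* if, for every $\epsilon>0$, all orbits that start close enough to $\mathbf x$ stay within $\epsilon$ of $\mathbf x$ and converge to $\mathbf x$. It is *unstable* if, for some $\epsilon>0$, there are orbits that start arbitrarily close to $\mathbf x$ and reach distance greater than $\epsilon$. All orbits are taken in $[0,1]^l$.

## 5. Comparing the algorithm with the dynamical system

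For completeness we give a direct proof of the approximation theorem of [3].

**Theorem 1.** For every $\mathbf p\in[0,1]^l$, every $t\ge0$, and every run of the algorithm,

$$
\|\tau^t(\mathbf p)-\mathcal G^t(\mathbf p)\|\le l\alpha t. \tag{3}
$$

*Proof.* By induction on $t$, each of the two vectors has the form $(1-\alpha)^t\mathbf p+(1-(1-\alpha)^t)\mathbf u$ for some $\mathbf u\in[0,1]^l$. Their distance is therefore at most $l(1-(1-\alpha)^t)\le l\alpha t$. ∎

Thus the two trajectories stay within $\epsilon$ of each other for $k$ steps whenever $\alpha<\epsilon/(lk)$.

## 6. Stability of the points of the search space

**Theorem 2.** Every $\mathbf y\in\Omega$ is a fixed point of $\mathcal G$.

*Proof.* When $\mathbf p=\mathbf y$, every sampled individual is $\mathbf y$. ∎

**Definition 1.** A point $\mathbf y\in\Omega$ is a *local minimum* of $f$ if $f(\mathbf z)\ge f(\mathbf y)$ for all its neighbors $\mathbf z$. It is a *strict* local minimum if all these inequalities are strict.

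**Theorem 3.** Let $f:\Omega\to\mathbb R$, $1\le\mu<\lambda$, $0<\alpha\le1$, and $\mathbf y\in\Omega$.

- **(a)** If $\mathbf y$ is a strict local minimum, then it is a stable fixed point of $\mathcal G$. Every orbit that starts at distance less than $\mu/\lambda^2$ from $\mathbf y$ converges to $\mathbf y$.
- **(b)** If $\mathbf y$ has a neighbor $\mathbf z$ with $f(\mathbf z)<f(\mathbf y)$, then $\mathbf y$ is an unstable fixed point of $\mathcal G$. Every orbit that starts on the open segment between $\mathbf y$ and $\mathbf z$ converges to $\mathbf z$.

In particular, if $f$ is injective, its local minima are stable and all the other points of $\Omega$ are unstable, both for $\mathcal G$ and for $\overline{\mathcal G}$.

*Proof.* Sample from $\mathbf p$, and put $s=\|\mathbf p-\mathbf y\|$. Call a sampled bit *wrong* if it differs from the corresponding bit of $\mathbf y$. Let $N$ be the number of wrong bits in the whole sample, and let $D$ be the number in the selected individuals.

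A bit in position $m$ is wrong with probability $|p_m-y_m|$, so $\mathsf E[N]=\lambda s$. Since $\mathbf y$ is a vertex of the cube, the function $\mathbf x\mapsto\|\mathbf x-\mathbf y\|$ is affine on the cube. Equation (2) therefore gives

$$
\|\mathcal G(\mathbf p)-\mathbf y\|=(1-\alpha)s+\frac{\alpha}{\mu}\,\mathsf E[D]. \tag{4}
$$

(a) If $N\le1$, the sample consists of at least $\lambda-1\ge\mu$ copies of $\mathbf y$ and at most one neighbor, which is worse. Then $D=0$. If $N\ge2$, then $D\le N\le N(N-1)$. So in all cases

$$
D\le N(N-1). \tag{5}
$$

The right-hand side counts the ordered pairs of distinct wrong bits. The bits are independent, so its expectation is at most $(\mathsf E[N])^2=\lambda^2s^2$. By (4),

$$
\|\mathcal G(\mathbf p)-\mathbf y\|\le\Big(1-\alpha+\alpha\frac{\lambda^2}{\mu}s\Big)s.
$$

On any ball $s\le r$ with $r<\mu/\lambda^2$, the factor in parentheses is bounded by a constant smaller than 1. Orbits that start in such a ball stay in it and converge to $\mathbf y$, which proves (a).

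(b) Take $\mathbf p=\mathbf y+s(\mathbf z-\mathbf y)$ with $0\le s\le1$. Only $\mathbf y$ and $\mathbf z$ can be sampled, so $\mathcal G(\mathbf p)=\mathbf y+g(s)(\mathbf z-\mathbf y)$, where $g(s)\in[0,1]$ is the quantity (4). Here $N$ is the number of copies of $\mathbf z$, and these are selected first. Hence

$$
D=\min(N,\mu)\ge\frac{\mu}{\lambda}N, \tag{6}
$$

with strict inequality when $N=1$. Since $N$ is binomial with parameters $\lambda$ and $s$, the function $g$ is continuous, and $N=1$ has positive probability for $0<s<1$. For such $s$ we obtain $\mathsf E[D]>\mu s$, that is, $g(s)>s$. Also $g(1)=1$. The iterates of any $s\in(0,1)$ thus increase to a fixed point of $g$, which can only be 1. Since $s$ may be arbitrarily small, this proves (b).

If $f$ is injective, every local minimum is strict, and every other point of $\Omega$ satisfies the hypothesis of (b). ∎

The proof is now complete. The following remarks compare the result with [3].

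**Remark 1 (the Jacobian matrix).** The derivatives computed in [3] can be read off from the same picture. Let $f$ be injective, and let $\mathbf z$ be the neighbor of $\mathbf y$ that differs from it in position $m$. The map $\overline{\mathcal G}$ is polynomial, and

$$
\overline{\mathcal G}(\mathbf y+s(\mathbf z-\mathbf y))=\mathbf y+\frac{\mathsf E[D]}{\mu}(\mathbf z-\mathbf y).
$$

We have $P(N=1)=\lambda s+O(s^2)$ and $P(N\ge2)=O(s^2)$. When $N=1$, the value of $D$ is 1 if $\mathbf z$ is better than $\mathbf y$ and 0 otherwise. So the Jacobian matrix of $\overline{\mathcal G}$ at $\mathbf y$ is diagonal, and its $m$th entry is $\lambda/\mu$ or $0$, respectively.

**Remark 2 (the hypotheses).** If $\mu=\lambda$, then $\mathcal G$ is the identity and the theorem fails. In particular, the condition $\lambda\ge2$ is implicit in [3].

Strictness cannot be dropped from (a). Take $l=1$, $\lambda=2$, $\mu=1$, and $f$ constant. Then $\overline{\mathcal G}(p)-p=(2c-1)p(1-p)$, where $c$ is the probability that the string 1 wins a tie against the string 0. Whatever the value of $c$, the two local minima cannot both be stable.

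**Remark 3 (the random algorithm).** In [3] it is inferred informally from Theorem 3 that, for small $\alpha$, PBIL converges to the optimum of a unimodal function. We do not claim this. For fixed $\alpha$ it is false as an almost sure statement (compare [5, 6]). Indeed, let $\alpha<1$, start at $\mathbf p\in(0,1)^l$, and take any $\mathbf y\in\Omega$. The probability that every individual ever sampled equals $\mathbf y$ is

$$
\prod_{t\ge0}\ \prod_{m=1}^{l}\big(1-(1-\alpha)^t|p_m-y_m|\big)^{\lambda}>0,
$$

and on this event the algorithm converges to $\mathbf y$.

## 7. Conclusions and further questions

The stability theorem of [3] follows from the identity (4) and the counting inequalities (5) and (6). The argument covers every $\mu<\lambda$. It also shows that the basin of attraction of a strict local minimum contains all probability vectors at distance less than $\mu/\lambda^2$, a radius that does not depend on $f$, $l$, or $\alpha$.

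The argument does not describe the rest of the basins, fixed points outside $\Omega$, or non-strict local minima. The natural next problem is to control orbits that start far from every vertex. This would be needed to determine the limit of PBIL on a general unimodal function as $\alpha\to0$.
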